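# The Cost of Accuracy in Large Scale Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning a combination of all products of at most $D$ base kernels under a group $p$-norm penalty, $1\le p<2$. For $p=4/3$, Afkanpour, György, Szepesvári and Bowling reach accuracy $\epsilon$ in polynomial time multiplied by $\epsilon^{-2}$, although the number of kernels is exponential. We ask how far the exponent $2$ can be lowered. For methods that list the kernel weights, the optimal exponent is $p/(2-p)$ when $p>1$, so their bound is tight. For other methods the answer depends on whether $q=p/(p-1)$ is an even integer. If it is, tensor kernels give exponent $0$. For every other $p>1$, we show that the number of reweighted kernels needed to preserve the optimal value has exponent exactly $2p/(4-p)$, and we find these kernels in time with the same exponent. For these $p$, under the Strong Exponential Time Hypothesis (SETH), no algorithm of any kind computes the optimal value with exponent below $p/2$. An exponent below $2p/(4-p)$ would beat Monte Carlo estimation of the weight distribution of arbitrary binary linear codes. At $p=1$ the optimal exponent jumps to exactly $1$, again under SETH.

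## 1 Introduction

This paper is about the computational limits of multiple kernel learning (MKL) when the kernels are too many to enumerate. The standard example is the family of all products of at most $D$ out of $r$ base kernels, which has $d=\Theta(r^D)$ members. Afkanpour et al. (2012) showed that a member of this family can be sampled cheaply with probability proportional to the magnitude of its partial derivative. If the prior weights keep the gradient bounded, their randomized mirror descent method needs $O(\epsilon^{-2})$ steps, each polynomial in the size of the input. This settles the dependence on $d$. We study the dependence on $\epsilon$.

Their method updates one weight per step and is run with $p=4/3$. We find that it is optimal among methods that list the weights. For $p<4/3$ a deterministic method does better than $\epsilon^{-2}$, and for $p>4/3$ that rate is impossible.

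Our main results concern methods that need not list the weights. Salzo and Suykens (2016) and Salzo et al. (2017) observed that when $q=p/(p-1)$ is an even integer, the dual of $\ell^p$-regularized regression has a closed form, and the latter gave a linearly convergent algorithm. This covers $p=4/3,6/5,8/7,\ldots$. We show that, under SETH, *these are the only $p<2$ for which a logarithmic dependence on $1/\epsilon$ is possible, however the predictor is represented*. For the remaining $p>1$ we lower the exponent from $2$ to $2p/(4-p)$, and prove unconditionally that no reweighted subfamily of the kernels does better.

Several of our tools come from elsewhere. The search for heavy kernels is the tree search of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). Subsampling a product family one factor at a time is the domain reduction of Bhattacharyya et al. (2026), who approximate total variation distances at a cost proportional to $\epsilon^{-2}$. Our smaller exponent comes from applying it only to what the tree search leaves behind.

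The special role of even exponents is known for distances between probabilistic automata (Cortes et al., 2007), the closest vector problem (Aggarwal et al., 2021) and entrywise powers of low-rank matrices (Sarlós et al., 2023). Closest to our unconditional bound is the work of Li et al. (2019). They show that sketching the $\ell^q$ norm on a subspace to relative error $\epsilon$ takes about $\epsilon^{-2}$ bits unless $q$ is even, and we borrow their use of Fourier analysis on the cube. Backurs et al. (2017) prove SETH lower bounds for learning with one kernel, but these are in terms of the sample size. To our knowledge, no lower bound on the accuracy exponent of learning polynomial kernels was known.

Section 2 defines the problem. Section 3 states the results and proves the upper bounds. Section 4 constructs the hard instances and proves the lower bounds. The proofs of four lemmas are in the appendix.

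## 2 Preliminaries

Let $K_1,\dots,K_r$ be the $n\times n$ Gram matrices of the base kernels on inputs $x_1,\dots,x_n$. Let $\mathcal I$ be the set of sequences $i$ over $\{1,\dots,r\}$ of length $|i|\le D$, and let $d=|\mathcal I|$. We view $\mathcal I$ as a tree ordered by prefixes. The Gram matrix $K_i$ of a product kernel is the Hadamard product $\odot$ of its factors. With weights $\rho_0,\dots,\rho_D>0$, feature maps $\phi_i$ and $f_w=\sum_i\langle w_i,\phi_i\rangle$, the problem is

$$\min_w\ \frac1{2n}\sum_{t=1}^n (f_w(x_t)-y_t)^2+\frac12\Big(\sum_{i\in\mathcal I}\rho_{|i|}^p\|w_i\|^p\Big)^{2/p}.\tag{1}$$

Fix a rational $p\in[1,2)$ and put

$$\nu=\frac p{2-p},\qquad q=\frac p{p-1},\qquad s=\frac q2 .$$

Then $1/\nu+1/s=1$. Unmarked norms are Euclidean.

Write $b=y/\sqrt n$ and $A_i=K_i/(n\rho_{|i|}^2)$. As in Afkanpour et al. (2012, Sections 2–3), the optimal value $V(b)$ of (1) is the minimum of

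$$J(\theta)=\tfrac12\,b^\top\Big(I+\sum_i\theta_iA_i\Big)^{-1}b$$

over $\Delta_\nu=\{\theta\ge0:\|\theta\|_\nu\le1\}$. By the minimax theorem,

$$V(b)=\max_\alpha\ \langle b,\alpha\rangle-h(\alpha),\qquad h(\alpha)=\tfrac12\|\alpha\|^2+\tfrac12G(\alpha),\qquad G(\alpha)=\big\|(\alpha^\top A_i\alpha)_{i}\big\|_s .\tag{2}$$

The function $G$ is the square of a seminorm, and $V$ and $h$ are convex conjugates. Throughout we assume

$$\|b\|\le1,\qquad \sum_i\operatorname{tr}A_i\le1.\tag{3}$$

This gives $G(\alpha)\le\|\alpha\|^2$ and $\|\nabla J\|_1\le1/2$, so it is the regime in which the bound of Afkanpour et al. does not depend on $d$. If the total trace is $\Lambda>1$, our upper bounds hold with $\epsilon/\Lambda$ in place of $\epsilon$, by the same proofs.

For multipliers $c\in[0,\infty)^{\mathcal I}$, define $V_c,h_c,G_c$ by replacing $A_i$ with $c_iA_i$. This changes the prior weight of kernel $i$, and removes it if $c_i=0$. We consider three costs.

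- **Weights:** the time to list the nonzero coordinates of some $\theta\in\Delta_\nu$ with $J(\theta)\le V(b)+\epsilon$.
- **Value:** the time to compute $V(b)$ within $\epsilon$, by any means.
- **Summary:** the least number of nonzero entries of a vector $c$ with $|V_c(b)-V(b)|\le\epsilon$ for all $\|b\|\le1$. We call such a $c$ an *$\epsilon$-summary*.

Let $L$ be the bit length of the input, which consists of $K_1,\dots,K_r$, $\rho_0^2,\dots,\rho_D^2$ and $b$. The *exponent* of a cost is the infimum of the $\gamma\ge0$ for which it is at most $\mathrm{poly}(L)\,\epsilon^{-\gamma}$ on all instances. We denote the three exponents by $\gamma_{\rm wt},\gamma_{\rm val},\gamma_{\rm sum}$.

Algorithms may be randomized, with success probability $2/3$. The notation $\tilde O$ hides factors polynomial in $L$ and $\log(1/\epsilon)$, whose degree may depend on $p$. As usual, we describe numerical steps in exact arithmetic; they need only $\tilde O(1)$ bits of precision.

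The next lemma lets us work with $G$ instead of $V$.

**Lemma 2.1.**

(a) *If $|G_c(\alpha)-G(\alpha)|\le\epsilon\|\alpha\|^2$ for all $\alpha$, then $c$ is an $\epsilon/2$-summary.*

(b) *If $c$ is an $\epsilon$-summary and $\epsilon\le1/8$, then $|G_c(\alpha)-G(\alpha)|\le16\epsilon\|\alpha\|^2$ for all $\alpha$.*

## 3 The new bounds

We use two benchmarks for running time. The first is the randomized form of SETH (Impagliazzo and Paturi, 2001). It says that there is no $\eta>0$ such that, for every fixed clause width, satisfiability of CNF formulas on $N$ variables can be decided in time $O(2^{(1-\eta)N})$.

The second is the *Monte Carlo exponent* $\mu$. Given $P\in\mathbb F_2^{m\times M}$ and $v\in\mathbb F_2^m$, consider estimating the distribution of the Hamming weight of $Px+v$, for uniform $x$, within $\delta$ in $\ell^1$. Let $\mu$ be the infimum of the $\gamma$ for which time $\mathrm{poly}(m,M)\,\delta^{-\gamma}$ suffices. Sampling gives $\mu\le2$, and we know of no classical algorithm that does better.

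**Theorem 3.1.** *Let $p\in[1,2)$ be rational.*

1. *If $p>1$, then $\gamma_{\rm wt}=p/(2-p)$.*
2. *If $q$ is an even integer, then $\gamma_{\rm sum}=\gamma_{\rm val}=0$.*
3. *If $p>1$ and $q$ is not an even integer, then*
$$\gamma_{\rm sum}=\frac{2p}{4-p},\qquad \frac{\mu\, p}{4-p}\le\gamma_{\rm val}\le\frac{2p}{4-p}.$$
*Under SETH, also $\gamma_{\rm val}\ge p/2$.*
4. *If $p=1$, then $\gamma_{\rm sum}=1$ and $\gamma_{\rm val}\le\gamma_{\rm wt}\le1$. Under SETH, $\gamma_{\rm val}=\gamma_{\rm wt}=1$.*

*The lower bounds hold already for inputs in $\{-1,1\}^r$, one linear base kernel per input variable, and equal weights $\rho_0=\dots=\rho_D$.*

Part 2 is the tensor kernel idea of Salzo and Suykens, and we include it for comparison. The summary exponent is discontinuous: it tends to $1$ as $p\to4/3$ but is $0$ there, and it tends to $2/3$ as $p\downarrow1$ but is $1$ at $p=1$.

The lower bound on the value carries over to predictors in any representation.

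**Corollary 3.2.** *Assume SETH. The training-set predictions of an $\epsilon$-optimal solution of (1) cannot be computed in time $\mathrm{poly}(L)\,\epsilon^{-\gamma}$ with $\gamma<p/4$, unless $q$ is an even integer.*

*Proof.* Let $f$ be the vector of predictions divided by $\sqrt n$, and let $f^*$ be the optimal such vector. Minimizing (1) with $f$ held fixed gives a $1$-strongly convex function of $f$, so $\|f-f^*\|^2\le2\epsilon$. The maximizer in (2) is $\alpha^*=b-f^*$, and $V(b)=\frac12\langle b,\alpha^*\rangle$ by homogeneity. Thus $\frac12\langle b,b-f\rangle$ is within $\sqrt\epsilon$ of $V(b)$, which gives $\gamma_{\rm val}\le2\gamma$. ∎

The rest of this section proves the upper bounds. Once the family has been reduced to a list, we use the following solver.

**Lemma 3.3.** *Given a list of $T$ positive semidefinite matrices whose function $G$ satisfies $G(\alpha)\le2\|\alpha\|^2$, an $\epsilon$-optimal $\theta$ and its objective value can be computed in time $\tilde O(T)$.*

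### 3.1 Finding the heavy kernels

Let $S=\sum_{j=1}^rK_j$. Define the *mass* of $i\in\mathcal I$ as the sum of $\operatorname{tr}A_{i'}$ over all $i'$ having $i$ as a prefix, including $i$ itself. The identity behind the sampler of Afkanpour et al. shows that the mass equals

$$\sum_{\ell=|i|}^D\frac{\operatorname{tr}\big(K_i\odot S^{\odot(\ell-|i|)}\big)}{n\rho_\ell^2},$$

which is computable in polynomial time.

Call $i$ *heavy* if its mass is at least $\tau$, and *light* otherwise. The heavy set $H$ is closed under prefixes, and by (3) it has at most $1/\tau$ members of each length. A search from the root therefore finds it in time $\tilde O(1/\tau)$.

For $\|\alpha\|\le1$, the numbers $\alpha^\top A_i\alpha$ with $i\notin H$ are at most $\tau$ and sum to at most $1$. Hence

$$\big\|(\alpha^\top A_i\alpha)_{i\notin H}\big\|_s\le\tau^{1-1/s}=\tau^{1/\nu}.\tag{4}$$

Take $\tau=\epsilon^\nu$. By Lemma 2.1(a), removing the light kernels changes the value by at most $\epsilon/2$. Running Lemma 3.3 on $H$ gives $\gamma_{\rm wt}\le\nu$, and the indicator of $H$ gives $\gamma_{\rm sum}\le\nu$. Also $\gamma_{\rm val}\le\gamma_{\rm wt}$, since $J(\theta)$ can be evaluated from a list of weights. This proves the upper bounds in parts 1 and 4.

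### 3.2 Sampling the light kernels

Now let $p>1$. Instead of removing the light kernels, we approximate their contribution to a small relative error. We use the following result.

**Theorem 3.4** (Dasgupta et al., 2007, Theorems 4 and 5). *Fix $1\le s<\infty$. Given a $T\times k$ matrix $B$, $0<\delta<1/7$ and $0<\eta<1$, one can compute in time $T\cdot\mathrm{poly}(k,\log T)$ a random nonnegative diagonal matrix $Y$ with $\mathrm{poly}(k)\,\delta^{-2}\log\frac1{\delta\eta}$ nonzero entries in expectation, such that with probability at least $1-\eta$,*

$$(1-\delta)\|Bx\|_s\le\|YBx\|_s\le(1+\delta)\|Bx\|_s\quad\text{for all }x.$$

> **Algorithm 1** Summarizing polynomial kernels
>
> 1. Set $\tau=\epsilon^{2p/(4-p)}$, $\delta=\sqrt\tau/(8(D+1))$ and $\eta=1/(10(D+1))$.
> 2. Compute $H$. Set $c_i=1$ for $i\in H$, and $C_{-1}=\emptyset$.
> 3. For $\ell=0,\dots,D$:
>    - Let $F_\ell$ be the set of light indices of length $\ell$ that have no light parent. Give each of them multiplier $1$.
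>    - Give each child of each $i\in C_{\ell-1}$ multiplier $c_i$.
>    - For each index in these two groups, form a row of $B$ by flattening its Gram matrix and scaling by its multiplier.
>    - Apply Theorem 3.4. Let $C_\ell$ be the set of indices kept, and set $c_i$ to $Y_{ii}$ times the multiplier of $i$.
> 4. Return $c$, with all other entries zero.

**Proposition 3.5.** *With probability at least $2/3$, Algorithm 1 returns an $\epsilon$-summary, and its size and running time are $\tilde O(\epsilon^{-2p/(4-p)})$.*

*Proof.* We have $|F_\ell|\le r/\tau$ and $\mathbb E|C_\ell|=\tilde O(1/\tau)$. By Markov's inequality, the size and time are $\tilde O(1/\tau)$ with probability $9/10$. With probability at least $9/10$ every sampling step succeeds, and we assume this from now on.

For an $n\times n$ matrix $X$, put

$$P_\ell(X)=\sum_{i\notin H,\ |i|=\ell}|\langle K_i,X\rangle|^s,\qquad \hat P_\ell(X)=\sum_{i\in C_\ell}|c_i\langle K_i,X\rangle|^s .$$

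Children of light indices are light, and $\langle K_i\odot K_j,X\rangle=\langle K_i,K_j\odot X\rangle$. Therefore

$$P_\ell(X)=\sum_{i\in F_\ell}|\langle K_i,X\rangle|^s+\sum_{j=1}^rP_{\ell-1}(K_j\odot X).$$

The rows of $B$ in round $\ell$ give the same expression with $\hat P_{\ell-1}$ in place of $P_{\ell-1}$. By induction, for all $X$,

$$(1-\delta)^{s(\ell+1)}P_\ell(X)\le\hat P_\ell(X)\le(1+\delta)^{s(\ell+1)}P_\ell(X).$$

Take $X=\alpha\alpha^\top/(n\rho_\ell^2)$, sum over $\ell$, and take $s$-th roots. The norm in (4) is then preserved up to relative error $2(D+1)\delta\le\sqrt\tau$. The heavy part is unchanged, and $G(\alpha)$ is a $1$-Lipschitz function of the norm of the light part. So for $\|\alpha\|\le1$,

$$|G_c(\alpha)-G(\alpha)|\le\tau^{1/2+1/\nu}=\tau^{(4-p)/(2p)}=\epsilon .$$

Lemma 2.1(a) finishes the proof. ∎

Together with Lemma 3.3, this proves the upper bounds in part 3.

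**Even $q$.** Here $s$ is an integer. Since tensor powers commute with Hadamard products,

$$G(\alpha)^s=\sum_{\ell=0}^D(n\rho_\ell^2)^{-s}\Big\langle\alpha^{\otimes s},\Big(\sum_{j=1}^rK_j^{\otimes s}\Big)^{\odot\ell}\alpha^{\otimes s}\Big\rangle .$$

Thus $G$ and its gradient take polynomial time, and the ellipsoid method solves (2) in time $\tilde O(1)$. By Carathéodory's theorem, $\sum_iA_i^{\otimes s}=\sum_ic_i^sA_i^{\otimes s}$ for some $c\ge0$ with at most $n^q$ nonzero entries. For this $c$ we have $G_c=G$. This proves part 2.

## 4 Example: Polynomial kernels that count

All instances in this section have inputs in $\{-1,1\}^r$, linear base kernels, and $\rho_\ell^2=d$. Each $A_i$ then has rank one and trace $1/d$, so the trace condition in (3) holds.

The lower bound for listed weights needs only one data point. Let $p>1$, $n=1$ and $b=1$, so that

$$J(\theta)=\frac1{2(1+\|\theta\|_1/d)}.$$

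If $\theta\in\Delta_\nu$ has $T$ nonzero entries, then $\|\theta\|_1\le T^{1/s}$, while the optimum has $\|\theta\|_1=d^{1/s}$. So $T\le d/2$ forces an error of at least $(1-2^{-1/s})d^{-1/\nu}/8$. When $\epsilon$ is half this quantity, $\Omega(\epsilon^{-\nu})$ weights must be listed. Taking $r=2$ and $D\to\infty$ makes $L$ polylogarithmic in $1/\epsilon$, which proves part 1.

The other lower bounds use one construction. A *signed character* of $\mathbb F_2^N$ is a function $z\mapsto\pm(-1)^{\langle g,z\rangle}$ with $g\in\mathbb F_2^N$. Let $\chi_1,\dots,\chi_m$ be signed characters, with repetitions allowed, and write $f_a=\sum_ea_e\chi_e$ for $a\in\mathbb R^m$.

Fix an even constant $D$, and add dummy variables so that $D$ divides $N$. From here on, implied constants may depend on $D$ and $p$. Split $z$ into $D$ equal blocks and factor

$$\chi_e(z)=\prod_{j=1}^D\chi_{e,j}(z^{(j)})$$

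with $\pm1$-valued factors. The instance is as follows.

- There is one input variable for each pair $(j,\zeta)$ with $1\le j\le D$ and $\zeta\in\mathbb F_2^{N/D}$. Thus $r=D2^{N/D}$ and $d=\Theta(2^N)$.
- There is one data point for each pair $(e,\sigma)$ with $1\le e\le m$ and $\sigma\in\{-1,1\}^D$. Thus $n=m2^D$.
- Variable $(j,\zeta)$ of data point $(e,\sigma)$ has value $\sigma_j\chi_{e,j}(\zeta)$.

The Gram matrices take $2^{N/D}\mathrm{poly}(m)$ bits. We say that $i\in\mathcal I$ *encodes* $z$ if it is one of the $D!$ orderings of $(1,z^{(1)}),\dots,(D,z^{(D)})$. Finally, define $\alpha(a)\in\mathbb R^n$ by

$$\alpha(a)_{e,\sigma}=2^{-D/2}a_e\prod_j\sigma_j .$$

Note that $\|\alpha(a)\|=\|a\|$.

### 4.1 Correctness of the construction

As in the polarization identity, the signs $\sigma$ cancel every kernel that does not encode a point. Below, $\mathbb E_z$ is the average over $\mathbb F_2^N$.

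**Lemma 4.1.** *Let $p>1$, and let $u_z$ be the average of $c_i^s$ over the indices encoding $z$. Then*

$$G_c(\alpha(a))=\Gamma\cdot\big(\mathbb E_z\,u_z|f_a(z)|^q\big)^{1/s},\qquad\Gamma=\frac{(D!\,2^N)^{1/s}}{md}=\Theta\Big(\frac{2^{-N/\nu}}m\Big).$$

*For $p=1$, let $u_z$ be the largest $c_i$ over these indices. Then $G_c(\alpha(a))=\max_zu_zf_a(z)^2/(md)$.*

*Proof.* Let $\varphi_i\in\{-1,1\}^n$ list the values of monomial $i$ on the data, so that $A_i=\varphi_i\varphi_i^\top/(nd)$. In $\langle\varphi_i,\alpha(a)\rangle$, the sum over $\sigma$ vanishes unless every block occurs in $i$ an odd number of times. Since $|i|\le D$, this means that $i$ encodes some $z$. In that case the inner product is $2^{D/2}f_a(z)$, so $\alpha(a)^\top A_i\alpha(a)=f_a(z)^2/(md)$. Substituting in the definition of $G_c$ gives both formulas. ∎

We will use the following consequence for $p>1$. Suppose that $\|a\|\le\mathrm{poly}(m)$, that $\eta\le2^{-N/\nu}$, and that $\hat G\ge0$ is within $\eta\|a\|^2$ of $G(\alpha(a))$. Then

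$$\big|(\hat G/\Gamma)^s-\mathbb E_z|f_a(z)|^q\big|\le\mathrm{poly}(m)\,2^{N/\nu}\eta .\tag{5}$$

Indeed, $\hat G/\Gamma$ and $G(\alpha(a))/\Gamma$ are both at most $\mathrm{poly}(m)$, and on that range $x\mapsto x^s$ has Lipschitz constant $\mathrm{poly}(m)$.

Two more lemmas connect the optimal value to counting. The first recovers $G$ from $V$ and loses only a factor $O(n)$ in accuracy. Losing a power of $\epsilon$ here would change the exponents.

**Lemma 4.2.** *Let $p>1$ and let all $A_i$ have rank one. Given an oracle for $V$ on the unit ball with error $\epsilon$, one can compute $G(\alpha)$ within $O(n\epsilon)\|\alpha\|^2$ using $O(n\log(1/\epsilon))$ calls and polynomial additional time.*

The second says that shifted $q$-th absolute moments determine a measure on the integers, with only a polynomial loss in accuracy. This is the step that fails for even $q$.

**Lemma 4.3.** *Suppose that $0<q<\infty$ is not an even integer, and let $k=\lceil q/2\rceil$. For every $m\ge1$ and every real vector $(\lambda_j)_{|j|\le m}$,*

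$$\|\lambda\|_1\le O_q(m^{k+1})\max_{t\in\mathbb Z,\ |t|\le m+k}\Big|\sum_j\lambda_j|j-t|^q\Big| .$$

### 4.2 The size of summaries

Use the $m=N+1$ characters $1,(-1)^{z_1},\dots,(-1)^{z_N}$, and let $c$ be an $\epsilon$-summary of the resulting instance.

**The case $p>1$, $q$ not even.** Assume $16\epsilon\le2^{-N/\nu}$. For $Q\subseteq\{1,\dots,N\}$, put $g_Q(z)=\sum_{l\in Q}(-1)^{z_l}$. For $|t|\le m+k$, the function $g_Q-t$ equals some $f_a$ with $\|a\|=O(N)$. By Lemma 2.1(b), we may apply (5) with $\hat G=G_c(\alpha(a))$. Lemma 4.1 then gives

$$\big|\mathbb E_z\,(u_z-1)\,|g_Q(z)-t|^q\big|\le\mathrm{poly}(N)\,2^{N/\nu}\epsilon .$$

Apply Lemma 4.3 to $\lambda_j=\mathbb E_z\,(u_z-1)\mathbb I_{\{g_Q(z)=j\}}$. It gives $\|\lambda\|_1\le\mathrm{poly}(N)\,2^{N/\nu}\epsilon$.

The character $\prod_{l\in Q}(-1)^{z_l}$ is a $\pm1$-valued function of $g_Q(z)$. So the Fourier coefficient of $u-1$ at $Q$ is at most $\|\lambda\|_1$ in absolute value. This holds for all $2^N$ sets $Q$, and Parseval's identity yields

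$$\mathbb E_z(u_z-1)^2\le\mathrm{poly}(N)\,2^{N(1+2/\nu)}\epsilon^2 .$$

For a suitable $\epsilon=2^{-N(4-p)/(2p)}/\mathrm{poly}(N)$, the right side is at most $1/2$. Then $u_z\ne0$ for at least half of all $z$, so $c$ has at least $2^{N-1}$ nonzero entries.

If summaries of size $L^C\epsilon^{-\gamma}$ always exist, letting $N\to\infty$ gives

$$1\le\frac CD+\gamma\,\frac{4-p}{2p}.$$

Since $D$ is arbitrary, $\gamma_{\rm sum}\ge2p/(4-p)$.

**The case $p=1$.** Take $\epsilon=1/(16m^2d)$. Lemmas 2.1(b) and 4.1 give, for every $a$,

$$\Big|\max_{z}u_{z}f_a(z)^2-\max_{z}f_a(z)^2\Big|\le\|a\|^2/m .$$

Choosing $f_a=1$ shows that every $u_z$ is at most $1+1/m$.

Now fix $z$ and choose $a_e=\chi_e(z)$. Then $\|a\|^2=m$, $f_a(z)=m$, and $|f_a(z')|\le m-2$ for $z'\neq z$. If $u_z=0$, we would get $m^2-1\le(1+1/m)(m-2)^2$, which is false. So $c$ has at least $2^N$ nonzero entries. Letting $N$ and then $D$ grow gives $\gamma_{\rm sum}\ge1$.

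### 4.3 Running time

Suppose that the value can be computed in time $L^C\epsilon^{-\gamma}$. By taking medians of repeated runs, we may assume that all calls below succeed.

**Proposition 4.4.** *Let $p>1$ with $q$ not even, and let $D$ be an even constant. The distribution of a sum $f$ of $m$ signed characters of $\mathbb F_2^N$ can then be estimated within $\delta$ in $\ell^1$ in time*

$$\mathrm{poly}\big(m,N,\log\tfrac1\delta\big)\cdot2^{CN/D}\cdot\big(2^{N/\nu}/\delta\big)^\gamma .$$

*Proof.* Append the constant character and build the instance. For each integer $|t|\le m+k$, the function $f-t$ is some $f_a$ with $\|a\|=O(m)$. Lemma 4.2 and (5) give $\mathbb E_z|f(z)-t|^q$ within $\xi=\mathrm{poly}(m)\,2^{N/\nu}\epsilon$.

By linear programming, find a probability vector on $\{-m,\dots,m\}$ whose shifted moments match all these estimates within $O(\xi)$. One exists, namely the true distribution. By Lemma 4.3, the vector found is within $\mathrm{poly}(m)\,\xi$ of the true distribution. It therefore suffices to take $\epsilon=\delta\,2^{-N/\nu}/\mathrm{poly}(m)$. ∎

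**The bound under SETH.** Take a CNF formula of bounded width on $N$ variables. For each literal, let $\chi$ be the signed character that equals $1$ when the literal is false and $-1$ when it is true. Put

$$f=\sum_{\text{clauses}}\ \prod_{\text{literals in the clause}}(1+\chi).\tag{6}$$

Expanding the products writes $f$ as a sum of $\mathrm{poly}(N)$ signed characters. It takes nonnegative integer values and vanishes exactly on the satisfying assignments.

Proposition 4.4 with $\delta=2^{-N}/3$ counts these assignments. Since $1+1/\nu=2/p$, it takes time

$$\mathrm{poly}(N)\,2^{N(C/D+2\gamma/p)} .$$

If $\gamma<p/2$, a large $D$ makes $C/D+2\gamma/p<1$, independently of the clause width. This contradicts SETH.

**The bound in terms of $\mu$.** The Hamming weight of $Px+v$ is $(m-f(x))/2$, where $f$ is a sum of $m$ signed characters of $\mathbb F_2^M$. Substitute $x=Rz+x_0$, with $R\in\mathbb F_2^{M\times N}$ and $x_0$ uniformly random. Signed characters remain signed characters, and the $2^N$ points $Rz+x_0$ are uniform and pairwise independent.

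The variances of the $m+1$ resulting frequencies therefore sum to at most $2^{-N}$. So the substitution changes the distribution of $f$ by at most $\sqrt{(m+1)2^{-N}}$ in expected $\ell^1$ distance. With $2^N=\Theta(m/\delta^2)$, the change is at most $\delta/2$ with probability $9/10$.

Proposition 4.4, applied with accuracy $\delta/2$, now gives

$$\mu\le\frac{2C}D+\gamma\Big(1+\frac2\nu\Big)=\frac{2C}D+\gamma\,\frac{4-p}p .$$

Letting $D\to\infty$ completes the proof of part 3.

**The case $p=1$.** On our instances, $G(\alpha)\le\|\alpha\|^2/d$. By (2),

$$\|b\|^2-2V(b)=\min_\alpha\ \|\alpha-b\|^2+G(\alpha).$$

The minimum is at most $G(b)$. In the other direction, the triangle and Cauchy–Schwarz inequalities give

$$G(b)\le\Big(\sqrt{G(\alpha)}+\frac{\|\alpha-b\|}{\sqrt d}\Big)^2\le\Big(1+\frac1d\Big)\big(G(\alpha)+\|\alpha-b\|^2\big).$$

Hence $\|b\|^2-2V(b)$ is within $d^{-2}$ of $G(b)$ on the unit ball.

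Build the instance from the characters in (6) and the constant character, $m$ in all. Choose $a$ so that $f_a=m-f$ and $\|a\|\le2m$, and set $b=\alpha(a)/(2m)$. By Lemma 4.1, $4m^3d\,G(b)$ equals $m^2$ if the formula is satisfiable, and is at most $(m-1)^2$ otherwise. The values of $G(b)$ in these two cases differ by at least $1/(4m^2d)$.

For large $N$, one call with $\epsilon=1/(32m^2d)$ distinguishes the cases. It takes time $\mathrm{poly}(N)\,2^{N(C/D+\gamma)}$, so SETH forces $\gamma\ge1$. This completes the proof of Theorem 3.1. ∎

## 5 Conclusion

We determined the exponent of $1/\epsilon$ for listing near-optimal weights of a polynomial kernel and for summarizing the family by a reweighted subfamily. The first result shows that the $\epsilon^{-2}$ bound of Afkanpour et al. is optimal for its form of output. Without that restriction, the optimal value can be computed with exponent below $2$ for every $p<2$. Under SETH, the exponent is zero exactly when $p/(p-1)$ is an even integer.

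One gap remains. For $p>1$ and non-even $q$, our running time exponent is optimal if $\mu=2$. This is not a standard hypothesis, and from SETH alone we obtain only $p/2$. Closing the gap by a faster algorithm would require beating Monte Carlo estimation for all binary linear codes.

## A Proofs

**Proof of Lemma 2.1.** (a) Optimizing along a ray shows that the maximizer in (2) satisfies $\|\alpha\|^2+G(\alpha)=\langle b,\alpha\rangle$. Hence $\|\alpha\|\le\|b\|\le1$, and the same holds for $G_c$. On the unit ball the two objectives differ by at most $\epsilon/2$.

(b) Since $h(\alpha)\le\|\alpha\|^2$, we have $V(b)\ge\|b\|^2/4$. All the functions involved are homogeneous of degree two, so $(1-4\epsilon)V\le V_c\le(1+4\epsilon)V$ everywhere. Taking conjugates gives

$$\frac h{1+4\epsilon}\le h_c\le\frac h{1-4\epsilon}.$$

Thus $|h_c-h|\le8\epsilon h\le8\epsilon\|\alpha\|^2$, and $G_c-G=2(h_c-h)$. ∎

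**Proof of Lemma 3.3.** In this proof $G$, $J$ and $V$ refer to the listed matrices, and $B_\theta$ is their combination with weights $\theta$. We use the ellipsoid method (Grötschel et al., 1988). It is deterministic, and it optimizes a Lipschitz convex function over a ball or simplex with a number of value and subgradient queries polynomial in the dimension and $\log(1/\epsilon)$. Its output is the best point queried.

Apply it to (2) on the unit ball with accuracy $\epsilon/2$. At a query $\alpha_t$, the equality case of Hölder's inequality gives $\theta^{(t)}\in\Delta_\nu$ with $G(\alpha_t)=\alpha_t^\top B_{\theta^{(t)}}\alpha_t$. The vector $2B_{\theta^{(t)}}\alpha_t$ is a subgradient of $G$. Each query costs $\tilde O(T)$.

The same answers are valid for $\tilde G(\alpha)=\max_t\alpha^\top B_{\theta^{(t)}}\alpha$. The output is therefore also $\epsilon/2$-optimal when $\tilde G$ replaces $G$ in (2). The two functions agree at the output, so the modified problem has value at most $V(b)+\epsilon/2$.

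By the minimax theorem, that value is the minimum of $J$ over the convex hull of the $\tilde O(1)$ points $\theta^{(t)}$. A second run of the ellipsoid method, over the coefficients of the convex combination, finds an $\epsilon/2$-optimal point of this hull. ∎

**Proof of Lemma 4.2.** Since the $A_i$ have rank one, $G(\alpha)=\|\Phi\alpha\|_q^2$ for a matrix $\Phi$ with $\|\Phi\alpha\|_q\le\|\alpha\|$. For $q\ge2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth with respect to $\|\cdot\|_q$ (Ball et al., 1994). So $h$ is $1$-strongly convex and $q$-smooth, and its conjugate $V$ is $1$-smooth and $(1/q)$-strongly convex.

By homogeneity, assume $1/(16q)\le\|\alpha\|\le1/(8q)$. Assume also $\epsilon\le1/(64q^2n)$, since otherwise the answer $0$ is accurate enough. We maximize $F(b)=\langle\alpha,b\rangle-V(b)$, whose maximum is $h(\alpha)$.

Forward differences with step $2\sqrt\epsilon$ give each coordinate of $\nabla F$ within $2\sqrt\epsilon$. So we obtain $\hat g=\nabla F(b)+\xi$ with $\|\xi\|^2\le4n\epsilon$. By smoothness,

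$$F(b+\hat g)\ge F(b)+\langle\nabla F(b),\hat g\rangle-\tfrac12\|\hat g\|^2=F(b)+\tfrac12\|\nabla F(b)\|^2-\tfrac12\|\xi\|^2 .$$

Start at $b_0=0$, iterate $b_{t+1}=b_t+\hat g$, and put $e_t=h(\alpha)-F(b_t)$. Strong concavity gives $\frac12\|\nabla F(b_t)\|^2\ge e_t/q$. Hence $e_{t+1}\le(1-1/q)e_t+2n\epsilon$, and

$$e_t\le(1-1/q)^t\|\alpha\|^2+2qn\epsilon\le\frac1{16q}.$$

We check that the queries are admissible. The maximizer $b^*=\nabla h(\alpha)$ has norm at most $q\|\alpha\|\le1/8$. Also $\|b_t-b^*\|^2\le2qe_t\le1/8$, and the difference step is at most $1/8$. By induction, all queries lie in the unit ball.

After $O(q\log(1/\epsilon))$ steps, $e_t=O(n\epsilon)$. One more call gives $h(\alpha)$, and hence $G(\alpha)=2h(\alpha)-\|\alpha\|^2$, within $O(n\epsilon)$. ∎

**Proof of Lemma 4.3.** The argument is a quantitative form of the conditional definiteness of $|x|^q$, familiar from radial basis interpolation (Micchelli, 1986; Narcowich and Ward, 1991).

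Write $E(t)=\sum_j\lambda_j|j-t|^q$, and let $E^*$ be the maximum in the statement. Put

$$R(x)=\cos x-\sum_{l<k}\frac{(-1)^lx^{2l}}{(2l)!}.$$

This even function is $O(x^{2k})$ at zero and $O(x^{2k-2})$ at infinity. Because $q$ is not an even integer, $2k-2<q<2k$. So $I_q=\int_0^\infty R(\omega)\,\omega^{-q-1}d\omega$ converges absolutely, and rescaling gives

$$\int_0^\infty R(\omega x)\,\omega^{-q-1}d\omega=I_q|x|^q .$$

Extend $\lambda$ by zero, and let $\beta_j=\sum_{l=0}^k(-1)^l\binom kl\lambda_{j-l}$ be its $k$-th difference. Then $\beta$ is supported on $[-m,m+k]$, and $\sum_j\beta_jj^l=0$ for $l<k$.

For $l<k$, every monomial of $(j-j')^{2l}$ has degree below $k$ in one of the two variables. Hence $\sum_{j,j'}\beta_j\beta_{j'}(j-j')^{2l}=0$. Only the cosine in $R$ survives, and

$$I_q\sum_{j,j'}\beta_j\beta_{j'}|j-j'|^q=\int_0^\infty\Big|\sum_j\beta_je^{\mathrm i\omega j}\Big|^2\omega^{-q-1}d\omega\ \ge\ \pi^{-q}\|\beta\|^2 .$$

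The last step restricts the integral to $[0,\pi]$ and uses Parseval's identity.

On the other hand, for $j$ in the support of $\beta$,

$$\Big|\sum_{j'}\beta_{j'}|j-j'|^q\Big|=\Big|\sum_{l=0}^k(-1)^l\binom klE(j-l)\Big|\le2^kE^* .$$

Combining the two displays,

$$\|\beta\|_1^2\le(2m+k+1)\|\beta\|^2\le(2m+k+1)\,\pi^q|I_q|\,2^kE^*\|\beta\|_1 .$$

So $\|\beta\|_1=O_q(m)E^*$. Finally, $\lambda$ is recovered from $\beta$ by $k$ rounds of partial summation on $[-m,m]$, each of which multiplies the $\ell^1$ norm by at most $2m+1$. ∎
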